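# Speed and Relaying Replace Per-File Coding in Poisson D2D Caching Networks: Bounds, Algorithms, and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile device-to-device (D2D) caching usually spreads coded segments of each file over many users. We show that a bounded increase in mobility, together with a few relays, can replace this coding on every contact graph. The setting has independent symmetric Poisson contacts, equal-size files, contacts that can carry a file, and no contention between requests.

First, every coded placement can be converted into a random placement of whole files, using one additional file slot per cache, under which the expected delay of every request grows by at most an absolute constant factor. Routes of at most eleven hops replace direct contacts. Second, with no additional memory, three hops, and a speed-up depending only on $\epsilon$, whole files achieve a fraction $1-\epsilon$ of the optimal coded single-hop offloading. Such a placement is found in polynomial time. With two hops, no speed-up suffices in general. With one additional slot, the speed-up is $O(\epsilon^{-1}\log\epsilon^{-1})$, which is optimal up to the logarithm.

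Finally, we determine the approximability of delay-optimal coded caching. If cache sizes and segment budgets may be exceeded by a factor $1+\epsilon$, ratio $O(1/\epsilon)$ is achievable. Ratio $\epsilon^{-(1-\eta)}$ is NP-hard for every $\eta>0$ and all sufficiently small $\epsilon$.

## I. Introduction

### A. Motivations

Deng, Ahani, Fan, and Yuan [1] study users who meet at arbitrary pairwise Poisson rates and collect coded file segments from one another. They ask how caching should exploit mobility and how much mobility is worth. They prove that their placement problem is NP-hard, and they evaluate an integer program and a heuristic by simulation. As future work, they propose minimizing the expected time to recover a file, under limits on cache sizes and on the number of encoded segments.

Coding has two roles in this model. It lets a user combine small contributions from many random encounters. With fine segments, it also makes offloading a convex problem. Whole-file caching has neither advantage. This suggests two questions:

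- How much additional mobility compensates for giving up coding, on an arbitrary contact graph?
- How well can the expected recovery delay be minimized in polynomial time?

One might expect the first answer to grow with the network, since placing whole files contains set cover. We show that it does not, once users may relay over a bounded number of hops.

### B. Existing Studies

The related studies fall into two groups.

The first group concerns caching. For static helper networks, Shanmugam et al. [2] show that uncoded placement is NP-hard and coded placement is convex. For Poisson contacts without segment budgets, Wang et al. [3] prove that offloading is submodular and give a $1/2$-approximation. The continuous greedy algorithm [4] improves this to $1-1/e$, which is optimal for maximum coverage [5]. Deng et al. [6] minimize a deadline subject to a limit on network load, using integer programming. Leong et al. [7] study the recovery delay of one object under homogeneous contacts. The use of mobile users as relays is classical [8].

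The second group concerns clustering and rounding. When access costs form a deterministic metric, constant-factor placement algorithms are known [9]. The work closest to ours is that of Harris et al. [10]. They preserve each client's fractional coverage while enlarging distances by a factor of nine, or three for a common radius. Their results do not apply directly to contact networks, because the time to meet one of many holders can be arbitrarily smaller than the expected time to meet any given holder.

We borrow greedy clustering from [10], scaling from Lin and Vitter [11], and digit-by-digit rounding from Beck and Spencer [12]. Bansal [13] shows that small additive constraint violations permit rounding with concentration. We need a further property: concentration must survive conditioning on a rare local failure. We obtain it by an elementary construction.

### C. Our Contributions

All results are for the model of Section II. Contact rates, cache sizes, and user-dependent demands are arbitrary.

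First, whole-file caching matches the expected delay of any per-file coded placement, request by request, within an absolute constant (Theorem 4). It uses one additional slot per nonempty cache and eleven times as many hops. If relaying is unrestricted, both placements operate under the same delivery rule. The constant is large, and we have not optimized it.

Second, three hops and a speed-up independent of the network replace the factor $1-1/e$ for offloading by $1-\epsilon$ (Theorem 5). No constraint is violated, and the guarantee holds even against the fractional form of the network-download bound of [1]. Theorem 6 shows that both the third hop and a speed-up of order $1/\epsilon$ are necessary.

Third, for the delay problem proposed in [1], with arbitrarily fine segments and resources enlarged by $1+\epsilon$, the best polynomial-time ratio is $\epsilon^{-1+o(1)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorems 1 and 2). Thus coding does not make recovery delay tractable, although it does so for offloading.

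Section II presents the model, and Section III proves hardness. Section IV derives the convex bounds. Section V gives the rounding algorithm, and Section VI proves its guarantees and their limits. Section VII concludes.

## II. System Model

### A. System Scenario

The set of users is $\mathcal U=\{1,\dots,U\}$. Users $i$ and $j$ meet at the points of a Poisson process of rate $\lambda_{ij}=\lambda_{ji}\ge0$, independently over pairs. A base station can be represented as a user with no requests.

Fix a hop limit $H\in\{1,2,\dots,\infty\}$. User $j$ *reaches* $i$ if a chain of at most $H$ contacts, at increasing times, leads from $j$ to $i$. Let $R_i(t)$ consist of $i$ and the users that reach $i$ during $(0,t]$. Direct delivery, as in [1], is the case $H=1$. Each request is considered in isolation, and data in transit does not occupy cache space.

Let $D(i,j)$ be the expected time for $j$ to reach $i$. It is symmetric by time reversal. We fix symmetric *lengths* $d$ with $D\le d\le2D$, and define the balls
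$$N(i,r)=\{j:d(i,j)\le r\}.$$
An *$r$-leg* is a pair of users whose length is at most $r$. For $H=1$, one can take $d(i,j)=1/\lambda_{ij}$ and $d(i,i)=0$.

### B. Caching Placement

There are $F$ files of unit size, each encoded separately by a maximum distance separable code. User $j$ stores an amount $y_{fj}\in[0,1]$ of file $f$. Write $y_f(X)=\sum_{j\in X}y_{fj}$ for the *mass* of a set $X$. The file can be recovered from $X$ exactly when $y_f(X)\ge1$.

A placement is *feasible* if
$$\sum_f y_{fj}\le C_j\quad\text{for all }j,\qquad y_f(\mathcal U)\le K_f\quad\text{for all }f. \tag{1}$$
The cache sizes $C_j\ge0$ and budgets $K_f\ge1$ are integers. In the notation of [1], $y_{fj}=x_{fj}/S_{\rm rec}$ and $K_f=S^f_{\max}/S_{\rm rec}$. We allow arbitrarily fine segments, so $y$ may be any rational array. A placement is *$\epsilon$-feasible* if (1) holds with both right-hand sides multiplied by $1+\epsilon$.

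A *whole-file* placement has entries in $\{0,1\}$. We denote it by $S=(S_f)$, where $S_f$ is the set of holders of $f$.

### C. Cost Model

The expected recovery delay of a request, and its offloading ratio at deadline $T$, are
$$\Delta^H_{fi}(y)=\mathrm E\inf\{t:y_f(R_i(t))\ge1\},\qquad \Omega^H_{fi}(y,T)=\mathrm E\min\{1,y_f(R_i(T))\}.$$
Given request weights $w_{fi}\ge0$, let $\Delta^H$ and $\Omega^H$ denote the weighted sums. Random placements are drawn independently of the contacts. A *speed-up* $s$ multiplies all rates by $s$. It divides delays by $s$ and has the same effect as replacing $T$ by $sT$.

These definitions assume that a contact can carry a file. If it carries only a fraction $1/m$, the coded benchmark can only become worse, while a whole file can be fetched in $m$ successive pieces. Theorems 4 and 5 then hold with an additional factor $m$ in time.

We use two properties of the contact process.

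**Lemma 1.**

(a) Let $\tau$ be the first time at which $R_i(t)$ has a given property that is preserved under taking supersets. For $t>0$ and integers $k\ge1$,
$$\Pr(\tau>kt)\le\Pr(\tau>t)^k,\qquad \mathrm E\tau\le t/\Pr(\tau\le t).$$
In particular, $\Pr(j\in R_i(t))\le2t/d(i,j)$.

(b) Suppose $j$ and $i$ are joined by at most $m$ consecutive $r$-legs. Then a file can be sent from $j$ to $i$ over at most $mH$ hops in expected time at most $mr$. It can be delivered within time $2kmr$ with probability at least $1-2^{-k}$.

**Lemma 2.** Let $n\ge1$ be an integer, and suppose that $\Pr(j\in R_i(t))\le1/n$ for every $j\in Z$. If $0\le b\le\mathrm E\min\{1,y_f(R_i(t)\cap Z)\}$ and $0<\theta\le1$, then
$$\mathrm E\,e^{-\theta y_f(R_i(nt))}\le e^{-\theta bn/8}.$$

*Proof of both lemmas:* See Appendix A. ∎

## III. Problem Formulation and Complexity Analysis

### A. Problem Formulation

The *delay problem* is to minimize $\Delta^H(y)$ subject to (1). Denote its value by $\mathrm{OPT}^H$. The *offloading problem* is to maximize $\Omega^H(y,T)$ subject to (1). This minimizes the network-download part of the cost in [1]. We do not charge for D2D transmissions.

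### B. Complexity Analysis

**Theorem 1.** For every $\eta\in(0,1)$ and every sufficiently small fixed $\epsilon>0$, it is NP-hard to distinguish between the following cases:

- some feasible whole-file placement has $\Delta^1\le4$;
- every $\epsilon$-feasible coded placement has $\Delta^\infty\ge4\epsilon^{-(1-\eta)}$.

In particular, for every $H$, approximating $\mathrm{OPT}^H$ within any constant factor is NP-hard.

*Proof:* A projection game is a bipartite graph with edge set $E$ and a map $\phi_e$ from left labels to right labels on each edge. Labels $a$ and $b$ at the ends of $e$ satisfy it if $\phi_e(a)=b$. The value of the game is the largest fraction of edges satisfied by a labeling.

Minzer and Zheng [14] prove the following for every sufficiently large power of two $q$ and every $\zeta>0$. For alphabets of size at most $q$, it is NP-hard to distinguish value at least $1-\zeta$ from value at most $q^{-1+\eta/2}$.

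Choose $q$ with $1/(8\epsilon)<q\le1/(4\epsilon)$, and let $\zeta=1/(2q+2)$. Pad both alphabets to size $q$ by duplicating left labels and adding unused right labels. Replace each edge by $q$ parallel copies and one further edge, with a constant map, from its left end to a new right vertex.

In the negative case, the new value is at most $\nu=2q^{-1+\eta/2}$. In the positive case, some labeling violates at most a fraction $\zeta$ of all edges and satisfies a fraction $s_u\ge1/(q+1)$ of the edges at every left vertex $u$. With $\pi(u)=\deg(u)/|E|$, Markov's inequality gives
$$\sum_u\frac{\pi(u)}{s_u}\le2+2\zeta(q+1)=3. \tag{2}$$

*Construction.* Put $\rho=12q^2$ and $M=16q^8\rho^2$. A *group* consists of $q$ members with unit caches and one *guard* with no cache. The guard meets each member at rate $1/\rho$.

Each left vertex $u$ has one group, of weight $\pi(u)$, whose members are the *clients* $(u,a)$. Each right vertex $v$ has $M\deg(v)$ groups, indexed by $\ell$, whose members are the *helpers* $(v,b,\ell)$. Each helper group has weight $1/(M|E|)$.

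For every $e=(u,v)$, $a$, and $\ell$, add $1/(M\deg(u)\deg(v))$ to the rate between $(u,a)$ and $(v,\phi_e(a),\ell)$. All other rates are zero. Each client meets helpers at total rate $1$. Each helper group meets clients at total rate at most $q/M$.

A common file $0$ has budget $U$ and is requested by every client $(u,a)$ with weight $\pi(u)$. Each client group has one private file, and each helper group has $q-1$. A private file has budget $1$ and is requested only by its guard, with $1/(q\rho)$ times the weight of the group.

*Positive case.* Let $a(u)$ and $b(v)$ be the labeling. Client $(u,a(u))$ stores its group's private file, and the other clients store file $0$. Helper $(v,b(v),\ell)$ stores file $0$, and the other helpers store their group's private files.

Each guard request has delay $\rho$, so the guards contribute $1$ in total. Client $(u,a(u))$ has delay $1/s_u$. By (2), $\Delta^1\le4$.

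*Negative case.* Let $y$ be $\epsilon$-feasible. We show that $\Delta^\infty(y)\ge q^{1-\eta/2}/384$, which proves the theorem for small $\epsilon$. We may assume $\Delta^\infty(y)\le q$.

For a guard $z$, a user $j$ outside its group, and $t\ge1$,
$$\Pr(j\in R_z(t))\le q^2t^2/M. \tag{3}$$
Indeed, if either user lies in a helper group, that group must have an outside contact, which has probability at most $qt/M$. Otherwise, some helper group must meet both the group of $z$ and another client group. This has probability at most $qt\cdot qt/M$.

Call a group *bad* if one of its private files has mass $1-\delta<1-\epsilon$ inside it. That file has mass at most $\delta+\epsilon\le2\delta$ elsewhere. By (3) and Markov's inequality, the guard recovers it by time $2q^3\rho$ with probability at most $1/2$. Its expected delay is therefore at least $q^3\rho$. Since $\Delta^\infty(y)\le q$, the bad groups have total weight at most $1/q$.

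Let $\delta_{ua}=1-y_{0,(u,a)}$. In good groups, the cache constraints give
$$\sum_a\delta_{ua}\ge1-(q+1)\epsilon\ge\tfrac12,\qquad \sum_b y_{0,(v,b,\ell)}\le1+(2q-1)\epsilon\le2. \tag{4}$$

Define $g_{ua}=\sum_j\lambda_{(u,a),j}\,y_{0j}$ and $g_u=\max_a g_{ua}$. Label each $u$ with a maximizing $a$. For each $v$, choose $\ell$ uniformly. If that group is good, choose label $b$ with probability at least $y_{0,(v,b,\ell)}/2$, as (4) permits. Otherwise choose any label. This labeling satisfies at most a fraction $\nu$ of the edges, so
$$\sum_u\pi(u)g_u\le2\nu+1/q. \tag{5}$$

Consider a client with $\delta_{ua}>0$, and let $t=\delta_{ua}/(4(g_u+1/q))\le q$. The probability that, by time $t$, it meets its guard or meets a helper that also meets someone else is at most
$$t/\rho+t^2(1/\rho+q/M)\le3q^2/\rho=1/4.$$
Outside this event, only directly encountered helpers contribute. The mass of those helpers has mean at most $tg_u\le\delta_{ua}/4$. Thus recovery by time $t$ has probability at most $1/2$, and the expected delay is at least $t/2$.

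By (4), (5), the Cauchy–Schwarz inequality, and $\nu\ge2/q$,
$$\Delta^\infty(y)\ge\sum_{u\text{ good}}\frac{\pi(u)}{16(g_u+1/q)}\ge\frac{(1-1/q)^2}{16(2\nu+2/q)}\ge\frac1{192\nu}=\frac{q^{1-\eta/2}}{384}.$$
∎

## IV. Lower Bound Approximation Approach

The recovery time is not convex in $y$. In each realization of the contacts, however, it is bounded below by the convex function
$$L_{fi}(y)=\int_0^\infty\bigl(1-y_f(R_i(t))\bigr)^+\,dt.$$
Minimizing this bound matches the exponent in Theorem 1.

**Theorem 2.** For every $H$ and $\epsilon\in(0,1]$, a randomized polynomial-time algorithm returns an $\epsilon$-feasible coded placement $y$. With probability at least $2/3$, it satisfies $\Delta^H(y)=O(1/\epsilon)\,\mathrm{OPT}^H$.

*Proof:* Assume $\mathrm{OPT}^H<\infty$. Simulate $m$ independent realizations of all reaching times. For each ordered pair, it suffices to maintain the smallest number of hops achieved so far. At most $U^3$ contacts change this table, and the next such contact can be sampled directly. Rounding sampled times to constant relative precision affects only the constants below.

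Let $\hat L_{fi}$ be the sample average of $L_{fi}$. Minimizing $\sum w_{fi}\hat L_{fi}$ subject to (1) is a linear program. In it, each request of positive weight must have mass at least $1$ on the users that can eventually reach it. The expected optimum is at most $\mathrm{OPT}^H$. Hence the minimizer $\hat y$ has value at most $4\,\mathrm{OPT}^H$ with probability at least $3/4$.

Put $y=\min\{1,(1+\epsilon)\hat y\}$ entrywise. Until $y$ permits recovery, the integrand for $\hat y$ is at least $\epsilon/(1+\epsilon)\ge\epsilon/2$. The sample mean of the recovery time under $y$ is therefore at most $2\hat L_{fi}(\hat y)/\epsilon$. At least three quarters of the samples recover by time $t_{fi}=8\hat L_{fi}(\hat y)/\epsilon$.

The recovery time depends on $y_f$ only through a threshold function on $\{0,1\}^U$. There are at most $2^{(U+1)^2}$ such functions [15]. For each of them and each $i$, the empirical and true distribution functions differ somewhere by more than $1/4$ with probability at most $2e^{-m/8}$ [16]. With $m=O(U^2)$, no such deviation occurs with probability at least $11/12$.

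In that event, recovery by time $t_{fi}$ has true probability at least $1/2$. Lemma 1(a) gives $\Delta^H_{fi}(y)\le2t_{fi}$. Summing yields $\Delta^H(y)\le64\,\mathrm{OPT}^H/\epsilon$. ∎

For direct offloading, no simulation is needed. Put $p_{ij}=1-e^{-\lambda_{ij}T}$ and $p_{ii}=1$. As in [1], Jensen's inequality gives
$$\Omega^1_{fi}(y,T)\le\bar\Omega_{fi}(y,T):=\min\Bigl\{1,\sum_jp_{ij}y_{fj}\Bigr\}. \tag{6}$$
Maximizing $\sum w_{fi}\bar\Omega_{fi}$ subject to (1) is a linear program.

## V. Mobility Aware Rounding Algorithm

A requester can be served by a nearby cluster of users, or by chance encounters among many distant users. The first mechanism needs exact control of the number of copies in each cluster. The second needs approximate independence. We construct a rounding with both properties.

### A. Rounding with One Spare Slot

A family of sets is *laminar* if any two of its members are nested or disjoint. We use the following result of Budish et al. [17].

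**Fact.** Given a rational vector and two laminar families on its coordinates, one can sample an integer vector with the same mean in polynomial time. Every coordinate, and the sum over every set of either family, is rounded to its floor or its ceiling.

**Theorem 3.** Let $y$ be a placement. For each $f$, let $\mathcal L_f$ be a laminar family on $\mathcal U$ containing $\emptyset$ and $\mathcal U$. In polynomial time, one can sample a whole-file placement $S$ such that:

1. $\Pr(j\in S_f)=y_{fj}$.
2. $|S_f\cap A|\in\{\lfloor y_f(A)\rfloor,\lceil y_f(A)\rceil\}$ for every $A\in\mathcal L_f$.
3. User $j$ stores at most $\lceil\sum_fy_{fj}\rceil+1$ files.
4. For every $A\in\mathcal L_f$ and every $X\subseteq\mathcal U$,
$$\Pr(S_f\cap X=\emptyset)\le e^{-y_f(X)/100}, \tag{7}$$
$$\Pr(S_f\cap(A\cup X)=\emptyset)\le2\,(1-y_f(A))^+\,e^{-y_f(X)/100}. \tag{8}$$

*Proof:* Call a pair $(f,j)$ an *item*. Choose $L$ so that $2^{-L}$ is at most a quarter of the smallest positive entry of $y$. Apply the Fact to $2^Ly$. The first family consists of the sets $\{f\}\times A$ with $A\in\mathcal L_f$, and the second consists of the item sets of the users. Divide the result by $2^L$. Every entry is now a multiple of $2^{-L}$ and retains at least three quarters of its value.

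For $\ell=L,\dots,1$, perform the following stage with $h=2^{-\ell}$. An item is *odd* if its current value is an odd multiple of $h$.

- *File edges.* For each $f$, process $\mathcal L_f$ from smaller to larger sets. In each set, pair the unpaired odd items of $f$ until at most one remains. Paired items are *mates*.
- *User edges.* At each user, add one or two dummies to its odd items so that the total is even. Draw a uniformly random perfect matching on them, independently over users.
- *Update.* The two matchings form paths and even cycles. On each component, independently, choose one of the two alternating assignments of signs $\pm1$ uniformly. Add $h$ times its sign to each odd item.

After the stage, all entries are multiples of $2h$ in $[0,1]$. Each update has mean zero, which proves property 1.

For $A\in\mathcal L_f$, at most one odd item of $f$ in $A$ has no mate in $A$. Such an item exists exactly when $y_f(A)/h$ is odd. Thus $y_f(A)$ either stays fixed or moves to an adjacent multiple of $2h$. It never moves away from an integer or crosses one, which proves property 2.

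The signs of the items and dummies at a user sum to zero. Its load therefore changes by at most $2h$ in a stage, and by less than $2$ over all stages. Before the stages, the load is at most the ceiling of its original value. The final load is an integer, so property 3 follows.

For property 4, the key observation is that a path entering a user is as likely to stop at a given dummy as to continue through the item of file $f$. Each component therefore tends to contain few items of $f$. Appendix B gives the full proof. ∎

By property 1, a user with no cache stores nothing.

### B. Clusters for All Time Scales

**Lemma 3.** For each $f$, one can construct a laminar family with the following property. Whenever $r<\infty$ and $y_f(N(i,r))\ge1/2$, the family contains a set $A$ such that
$$y_f(A)\ge\min\{1,y_f(N(i,r))\},$$
and every member of $A$ is joined to $i$ by at most eleven $r$-legs.

*Proof:* It suffices to consider radii $r=d(i,j)$. Process the balls of mass at least $1/2$ in order of increasing radius, maintaining a collection of disjoint clusters. A cluster is *closed* if its mass is at least $1$, and *open* otherwise. For the current ball $N$, apply the first rule that fits:

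1. If $N$ meets a closed cluster, let $A$ be that cluster.
2. If $N$ meets two open clusters, replace them by their union $A$.
3. If $N$ meets one open cluster $Q$, replace $Q$ by $A=Q\cup N$.
4. Otherwise, create the cluster $A=N$.

Clusters only grow or merge, so all clusters ever formed constitute a laminar family. Every cluster has mass at least $1/2$, so rule 2 produces a closed cluster. The mass condition follows in every case.

An open cluster is a union of processed balls. Any two of these intersect, since each has mass at least $1/2$ and their union has mass less than $1$. Hence any two members of an open cluster are joined by at most four legs.

Rules 2, 3, and 4 therefore produce clusters in which any two members are joined by at most ten, six, and two legs, respectively. No leg is longer than the current radius. Since $A$ meets $N$, one more leg reaches $i$. ∎

### C. Algorithm Summary

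The algorithm has three steps. It obtains a coded placement from Section IV, builds a laminar family for each file, and applies Theorem 3. For delay, the family comes from Lemma 3. For a fixed deadline, a simpler family suffices, and a variant of the rounding avoids the spare slot.

For $H=1$, the lengths $d$ are explicit. For $H>1$, Lemma 1(a) shows that the second moment of a reaching time is $O(D(i,j)^2)$. Polynomially many simulations therefore give valid lengths with high probability. The statements below are for any valid lengths.

## VI. Performance Evaluations

### A. Recovery Delay

**Theorem 4.** There is an absolute constant $c\le10^6$ with the following property. For every contact graph, hop limit $H$, and coded placement $y$, there is a random whole-file placement $S$ such that
$$\mathrm E\,\Delta^{11H}_{fi}(S)\le c\,\Delta^H_{fi}(y)\qquad\text{for all }f,i.$$
The placement has marginals $y$. It stores at most $\lceil y_f(\mathcal U)\rceil$ copies of file $f$, and at most $\lceil\sum_fy_{fj}\rceil+1$ files at user $j$. Given the lengths, it can be sampled in polynomial time.

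*Proof:* Apply Theorem 3 to the families of Lemma 3, with $\emptyset$ and $\mathcal U$ added. Fix $f$ and $i$. If $\Delta^H_{fi}(y)=0$, then $y_{fi}=1$ and $i\in S_f$ surely. We may therefore assume that $t=2\Delta^H_{fi}(y)$ is positive and finite. By Markov's inequality,
$$\Pr\bigl(y_f(R_i(t))\ge1\bigr)\ge1/2. \tag{9}$$

Let $\sigma$ be the least radius with $y_f(N(i,\sigma))\ge1$. It is finite by (9) and Lemma 1(a). By Lemma 3 and property 2, some holder is always joined to $i$ by at most eleven $\sigma$-legs. From any starting time, this *fallback route* takes expected time at most $11\sigma$. This settles the case $\sigma\le16t$.

Suppose $\sigma>16t$, and put $\delta=1-y_f(N(i,16t))>0$. If $\delta\le1/2$, let $A$ be the set given by Lemma 3 for $N(i,16t)$. Otherwise let $A=\emptyset$. In both cases $(1-y_f(A))^+\le2\delta$. When $S_f$ meets $A$, the expected delay is at most $176t$.

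We next show that the coded placement must collect much of the missing mass $\delta$ from very distant users. Define
$$Y=\{j:16t<d(i,j)<\sigma\},\qquad Z=\{j:d(i,j)\ge\sigma\}.$$
Minimality of $\sigma$ gives $y_f(Y)<\delta$. By Lemma 1(a), $\mathrm E\,y_f(R_i(t)\cap Y)\le\delta/8$. Hence the mass collected from $Y$ is at least $\delta/2$ with probability at most $1/4$. Together with (9), this gives
$$\Pr\bigl(y_f(R_i(t)\cap Z)\ge\delta/2\bigr)\ge1/4.$$

Lemma 2 therefore applies with $b=\delta/8$ for every $n\le n^*:=\lfloor\sigma/(2t)\rfloor$. Condition on the contacts, apply (8), and then average using Lemma 2. With $\kappa=1/6400$,
$$P_n:=\Pr\bigl(S_f\cap(A\cup R_i(nt))=\emptyset\bigr)\le4\delta e^{-\kappa\delta n},\qquad0\le n\le n^*.$$

When $S_f$ misses $A$, the requester waits for any holder to reach it. If none has done so by time $n^*t$, it starts the fallback route. Since $\sigma\le4n^*t$, the expected delay is at most
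$$176t+t\sum_{n<n^*}P_n+11\sigma P_{n^*}\le176t+4t\Bigl(1+\frac1\kappa\Bigr)+\frac{176t}{e\kappa}<5\cdot10^5\,t.$$
∎

For $H=1$, this delivery scheme needs no flooding. It uses a direct encounter or forwards one copy along a preassigned route.

**Corollary 1.** For $\epsilon\in(0,1]$, a randomized polynomial-time algorithm finds a whole-file placement with at most $\lceil(1+\epsilon)C_j\rceil+1$ files at user $j$ and at most $\lceil(1+\epsilon)K_f\rceil$ copies of file $f$. With probability at least $1/2$, it satisfies $\Delta^{11H}=O(1/\epsilon)\,\mathrm{OPT}^H$.

*Proof:* Combine Theorems 2 and 4 with Markov's inequality. ∎

Theorem 1 matches the exponent in Theorem 2. It does not cover the additive slots of Corollary 1.

### B. Offloading

**Theorem 5.** Let $y$ be feasible, and fix $H$, $T>0$, and $\epsilon\in(0,1/2]$. Given the lengths, one can sample in polynomial time a whole-file placement $S$ such that
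$$\mathrm E\,\Omega^{3H}_{fi}(S,sT)\ge(1-\epsilon)\,\Omega^H_{fi}(y,T)\qquad\text{for all }f,i,$$
with either of the following guarantees:

(a) $S$ is feasible, and $s=O(\epsilon^{-2}\log\epsilon^{-1})$;

(b) $S$ respects the budgets and uses at most one additional slot per nonempty cache, and $s=O(\epsilon^{-1}\log\epsilon^{-1})$.

For $H=1$, the bound holds with $\bar\Omega_{fi}$ in place of $\Omega^1_{fi}$.

*Proof:* Put $\theta=\epsilon/8$ in case (a) and $\theta=1/100$ in case (b). Let $n=\lceil128/(\theta\epsilon)\rceil$ and $r=2nT$.

For each $f$, scan the balls $N(i,r)$ in order of decreasing mass. Keep a ball if it is disjoint from those already kept, as in [10]. The kept balls, $\emptyset$, and $\mathcal U$ form $\mathcal L_f$. Every $N(i,r)$ meets a kept ball $A$ of at least its own mass. Each member of $A$ is joined to $i$ by at most three $r$-legs.

Fix $f$, $i$, and such an $A$. Define
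$$a=\min\{1,y_f(N(i,r))\},\qquad b=\mathrm E\min\{1,y_f(R_i(T)\setminus N(i,r))\},\qquad x=\theta bn/8.$$
Let $v$ be the benchmark, either $\Omega^H_{fi}$ or, for $H=1$, $\bar\Omega_{fi}$. We claim that
$$v\le a+2b. \tag{10}$$
The first benchmark is at most $a+b$. For the second, put $\mu=\sum_{j\notin N(i,r)}p_{ij}y_{fj}$. Then $v\le a+\min\{1,\mu\}$, and independence of the direct contacts gives
$$b\ge1-\prod_{j\notin N(i,r)}(1-p_{ij}y_{fj})\ge1-e^{-\mu}\ge\tfrac12\min\{1,\mu\}.$$
This proves (10).

By Lemmas 1 and 2, $\mathrm E\,e^{-\theta y_f(R_i(nT))}\le e^{-x}$. Let $G$ be the event that $S_f$ meets $A\cup R_i(nT)$, and put
$$p=\max\{a,\ 1-e^{-x},\ 1-2(1-a)e^{-x}\}.$$

*Rounding for (b).* Apply Theorem 3. Properties 1, 2, and 4 give $\Pr(G)\ge p$.

*Rounding for (a).* First apply the Fact to $y$, with the two families used in Theorem 3. This gives a feasible placement of *primary* copies. Give the primary copies of each file $f$ distinct uniformly random ranks in $\{1,\dots,K_f\}$.

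Independently, activate each user with probability $\theta$. An active user $j$ discards its primary copies. Using the Fact independently, it then draws at most $C_j$ *secondary* copies with marginals $y_{fj}$.

Let $m_f$ be the number of secondary copies of $f$. If $m_f>K_f$, discard all of them. Otherwise, discard the primary copies of $f$ whose rank is at most $m_f$. The resulting placement is feasible.

With probability at least $a$, the set $A$ initially contains a primary copy. A given primary copy survives with probability at least $1-\theta-\mathrm Em_f/K_f\ge1-2\theta$.

Independently of the primary placement, a secondary copy is drawn in $R_i(nT)$ with probability at least $1-e^{-x}$. Condition on this set and on its secondary holder of least index. The number of other secondary copies then has mean at most $\theta K_f$. By Markov's inequality, the secondary copies survive with probability at least $1-\theta$. Hence
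$$\Pr(G)\ge(1-2\theta)\bigl(1-(1-a)e^{-x}\bigr)\ge(1-\epsilon/4)\,p.$$

*Bounding $p$.* We show that $p\ge(1-\epsilon/2)v$. If $b\le\epsilon v/4$, this follows from $p\ge a$ and (10). Otherwise $x\ge16b/\epsilon>4v$. If $v\le1/2$, then $p\ge1-e^{-4v}\ge v$. If $v>1/2$, then $x>2$, and
$$1-p\le2(1-v+2b)e^{-x}\le1-v+\frac\epsilon4\,xe^{-x}\le1-v+\frac{\epsilon v}2.$$

*Delivery.* On $G$, either the file has arrived by time $nT$, or $A$ contains a holder. In the latter case, start its three-leg route at time $nT$. Let $k=\lceil\log_2(4/\epsilon)\rceil$. By Lemma 1(b), the route succeeds within a further time $12knT$ with probability at least $1-\epsilon/4$.

Take $s=(12k+1)n$. The overall success probability is at least $(1-\epsilon/4)^2(1-\epsilon/2)v\ge(1-\epsilon)v$. ∎

**Corollary 2.** In polynomial time, one can sample a feasible whole-file placement whose expected offloading, with three hops and speed-up $O(\epsilon^{-2}\log\epsilon^{-1})$, is at least $1-\epsilon$ times the coded single-hop optimum.

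*Proof:* Apply Theorem 5(a) to an optimal solution of the linear program following (6). ∎

### C. Necessity of Relaying and Speed

In the next theorem, the request weights sum to one. Whole-file placements must respect the budgets, but may use one additional slot per nonempty cache.

**Theorem 6.** Fix $T>0$. Each of the following holds on instances that have a feasible coded placement with finite $\Delta^1$ and with $\Omega^1(y,T)$ arbitrarily close to $1$.

(a) For any given $\gamma>0$, every whole-file placement has $\Delta^2=\infty$, and has $\Omega^2\le1-1/e+\gamma$ at every deadline.

(b) For any given rational $\epsilon\in(0,1/32]$, every whole-file placement has $\Omega^\infty(S,sT)\le1-4\epsilon/e$ whenever $s\le1/(32\epsilon)$.

*Proof:* (a) Take one file with budget $k\ge2$, and $m$ helpers with unit caches, where $k$ divides $m$. For each set of $m/k$ helpers, add a requester with no cache that meets exactly those helpers, at a large rate. Give the requesters equal weights. The placement $y_j=k/m$ has the stated properties.

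The contact graph is bipartite, so a second hop reaches no additional helper. Any whole-file placement leaves at least a fraction
$$\binom{m-k}{m/k}\Big/\binom m{m/k}$$
of the requesters unserved forever. As $m\to\infty$, this fraction tends to $(1-1/k)^k$. Choose $k$ and then $m$ large.

(b) Put $\delta=8\epsilon$, and choose $F$ so that $\delta F$ is an integer at least $2$. One requester has cache size $(1-\delta)F$ and requests all files with equal weight. It meets each of $m$ helpers at rate $2\delta/T$. The helpers have cache size $F$ and no other contacts. All budgets equal $2$.

Store $1-\delta$ of each file at the requester and $1/m$ at each helper. Since $1-e^{-2\delta}>\delta$, the law of large numbers gives $\Omega^1(y,T)\to1$ as $m\to\infty$.

Under a whole-file placement, the requester lacks at least $\delta F-1\ge\delta F/2$ files. Each has at most two holders, so it is still missing at time $sT$ with probability at least $e^{-4\delta s}\ge1/e$. The loss is at least $\delta/(2e)=4\epsilon/e$. ∎

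Thus, against single-hop delivery, the three hops of Theorem 5 are necessary. Since $4/e>1$, the speed-up in Theorem 5(b) is optimal up to its logarithmic factor.

## VII. Conclusions

In symmetric Poisson contact networks with equal-size files and uncongested relaying, the benefit of per-file coding can be recovered by a speed-up that does not depend on the number of users, the number of files, or the contact graph. Three hops suffice for offloading, up to a factor $1-\epsilon$. Eleven hops and one spare slot suffice for expected delay. Optimizing delay remains hard even with coding, and enlarging the resources by $1+\epsilon$ yields the optimal ratio $\epsilon^{-1+o(1)}$.

It remains open whether Theorem 4 holds without the spare slot, and how far its constant and hop count can be reduced.

## Appendix A

*Proof of Lemma 1.* Divide time into windows of length $t$. The sets of users that reach $i$ within the individual windows are independent copies of $R_i(t)$. The first $k$ of them are contained in $R_i(kt)$. This proves the tail bound in (a), and summing it gives the bound on $\mathrm E\tau$. For the property of containing $j$, we obtain
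$$\Pr(j\in R_i(t))\le t/D(i,j)\le2t/d(i,j).$$

For (b), traverse the legs in order. By the strong Markov property, each takes expected time at most $r$. The route succeeds within a window of length $2mr$ with probability at least $1/2$. Attempts in successive windows are independent. ∎

*Proof of Lemma 2.* Let $W_k$ be the set of users in $Z$ that reach $i$ within window $k$. Put $V_k=W_1\cup\dots\cup W_k$ and $V_0=\emptyset$. Define
$$\xi_k=\begin{cases}\min\{1,y_f(W_k\setminus V_{k-1})\}&\text{if }y_f(V_{k-1})\le bn/2,\\ b/2&\text{otherwise.}\end{cases}$$
Given the earlier windows, the expected mass of $W_k\cap V_{k-1}$ is at most $y_f(V_{k-1})/n$. The conditional mean of $\xi_k$ is therefore at least $b/2$ in both cases.

The terms of the first kind sum to at most $y_f(V_n)$. Those of the second kind sum to at most $bn/2$, and they occur only if $y_f(V_n)>bn/2$. Hence $\sum_k\xi_k\le2y_f(V_n)$.

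Using $e^{-z}\le1-z/2$ on $[0,1]$ and conditioning successively,
$$\mathrm E\,e^{-\theta y_f(R_i(nt))}\le\mathrm E\,e^{-\theta\sum_k\xi_k/2}\le(1-\theta b/8)^n\le e^{-\theta bn/8}.$$
∎

## Appendix B

We prove (7) and (8). Fix $f$ and a stage with unit $h$, and condition on the earlier stages. Write $y$ and $y'$ for the vectors of file $f$ before and after the stage. Let $O$ be the set of users whose item of $f$ is odd, and let $\chi_j$ be the sign of that item.

*Independent coins.* At each $j\in O$, single out one dummy. Exchanging it with the item $(f,j)$ does not change the law of the matching at $j$. We may therefore first draw that matching with two unassigned *places*, and then toss a fair coin to decide which place holds the item. Condition on all matchings, leaving only these independent coins random.

From a place, follow the alternating path that starts with its user edge and passes through items of other files. This path either ends or arrives at another place. Thus some places are paired, in a way that does not depend on the coins.

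Call two users of $O$ *linked* if their items occupy paired places. Each user has at most one link and at most one mate. Two items of $f$ lie in the same component exactly when they are connected by mates and links. Call the resulting classes of $O$ *blocks*.

For nonempty $P\subseteq O$, let $G_P$ be the event that $P$ is closed under taking mates and is connected by mates and links inside $P$. Every block $P$ satisfies $G_P$. This event depends only on the coins in $P$, so such events are independent for disjoint sets.

*Counting.* Suppose $G_P$ holds. Then $P$ consists of $k+1$ units for some $k\ge0$, each unit being a pair of mates or an unmated user. These units can be arranged in a path joined by $k$ links, and $|P|\le2k+2$.

To describe such a path through a given $j$, first choose how many links lie on $j$'s side of its unit. Then walk outward, choosing the place from which each link leaves. There are at most $(k+1)2^k$ descriptions. Each prescribes $2k$ distinct coins and so has probability $4^{-k}$.

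Using $\sinh z\le ze^z$, we obtain for $0<\alpha\le1/100$ that
$$\sum_{P\ni j}\Pr(G_P)\sinh(\alpha|P|)\le2\alpha e^{2\alpha}\sum_{k\ge0}(k+1)^2\Bigl(\frac{e^{2\alpha}}2\Bigr)^k\le30\alpha. \tag{11}$$

*Exponential moments.* Put
$$m=|O\cap X|,\qquad \Phi=\exp\Bigl(-\alpha\sum_{j\in O\cap X}\chi_j\Bigr),\qquad \psi_P=\cosh(\alpha|P\cap X|)-1.$$
Since $\psi_P\le\frac\alpha2|P\cap X|\sinh(\alpha|P|)$, inequality (11) gives $\sum_P\Pr(G_P)\psi_P\le15\alpha^2m$.

Given the coins, the blocks are signed independently. The conditional mean of $\Phi$ is therefore at most $\prod_{\text{blocks }P}(1+\psi_P)$. Expand this product, and enlarge the resulting sum to all collections of disjoint sets $P$ that satisfy $G_P$. Independence gives
$$\mathrm E\,\Phi\le\prod_P\bigl(1+\Pr(G_P)\psi_P\bigr)\le e^{15\alpha^2m}. \tag{12}$$

Now multiply $\Phi$ by $\chi_j$ for some $j\in O$. The factor of the block $P_0\ni j$ becomes a hyperbolic sine, of absolute value at most $\sinh(\alpha|P_0|)$. Sum over $P_0$ and apply the same expansion to the other blocks. By (11),
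$$|\mathrm E[\chi_j\Phi]|\le30\alpha\,e^{15\alpha^2m}. \tag{13}$$

*One stage.* Let $0<\theta\le1/50$ and $\alpha=\theta h$. Since $mh\le y(X)$, inequality (12) gives
$$\mathrm E\,e^{-\theta y'(X)}\le e^{-(\theta-15\theta^2h)y(X)}. \tag{14}$$

Let $g=(1-y(A))^+$. This quantity changes only if $y(A)<1$ and $y(A)/h$ is odd. In that case $g\ge h$, and its new value is $g-h\chi_j$, where $j$ is the unique member of $O\cap A$ without a mate in $A$. By (12) and (13), in all cases
$$\mathrm E\bigl[(1-y'(A))^+e^{-\theta y'(X)}\bigr]\le(1+30\theta h)\,(1-y(A))^+\,e^{-(\theta-15\theta^2h)y(X)}. \tag{15}$$

*All stages.* Set $\theta_0=1/50$ and $\theta_\ell=\theta_{\ell-1}-15\theta_{\ell-1}^22^{-\ell}$. Then
$$\theta_L\ge0.014,\qquad\prod_{\ell=1}^L\bigl(1+30\theta_{\ell-1}2^{-\ell}\bigr)\le e^{0.6}<2.$$

The indicators of the events in (7) and (8) are at most $e^{-\theta_0|S_f\cap X|}$ and $(1-|S_f\cap A|)^+e^{-\theta_0|S_f\cap X|}$, respectively. Apply (14) and (15) backward through the stages.

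The initial rounding retains at least three quarters of every entry. It also preserves the mean of $(1-y_f(A))^+$, because this function is affine between consecutive multiples of $2^{-L}$. Since $\frac34\cdot0.014>1/100$, inequalities (7) and (8) follow. ∎

## References

[1] T. Deng, G. Ahani, P. Fan, and D. Yuan, "Cost-optimal caching for D2D networks with user mobility: Modeling, analysis, and computational approaches," arXiv:1705.10728, 2017.

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, 2013.

[3] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Mobility-aware caching in D2D networks," arXiv:1606.05282, 2016.

[4] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a monotone submodular function subject to a matroid constraint," *SIAM J. Comput.*, 2011.

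[5] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[6] T. Deng, L. You, P. Fan, and D. Yuan, "Device caching for network offloading: Delay minimization with presence of user mobility," arXiv:1801.05823, 2018.

[7] D. Leong, A. G. Dimakis, and T. Ho, "Distributed storage allocations for optimal delay," arXiv:1106.2581, 2011.

[8] M. Grossglauser and D. Tse, "Mobility increases the capacity of ad hoc wireless networks," *IEEE/ACM Trans. Netw.*, 2002.

[9] I. Baev, R. Rajaraman, and C. Swamy, "Approximation algorithms for data placement problems," *SIAM J. Comput.*, 2008.

[10] D. G. Harris, S. Li, T. Pensyl, A. Srinivasan, and K. Trinh, "Approximation algorithms for stochastic clustering," arXiv:1809.02271, 2018.

[11] J.-H. Lin and J. S. Vitter, "ε-approximations with minimum packing constraint violation," in *Proc. STOC*, 1992.

[12] J. Beck and J. Spencer, "Integral approximation sequences," *Math. Program.*, 1984.

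[13] N. Bansal, "On a generalization of iterated and randomized rounding," arXiv:1811.01597, 2018.

[14] D. Minzer and K. Z. Zheng, "Near optimal alphabet-soundness tradeoff PCPs," in *Proc. STOC*, 2024; arXiv:2404.07441.

[15] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, 1965.

[16] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, 1990.

[17] E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom, "Designing random allocation mechanisms: Theory and applications," *Amer. Econ. Rev.*, 2013.
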